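# Local simulation reduction of the lattice Ising model at noncritical temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduction of the ferromagnetic Ising model to matchings gives a deterministic approximation scheme when the external field is bounded away from zero. Here the case of zero field is treated, for cubes and tori in a fixed dimension $d\ge 3$. The couplings may vary from edge to edge, but must all be at least a fixed $\beta>\beta_c$. The random cluster form of the model is reduced to independent draws in such a way that the state of one edge can be computed from very few of the draws. This yields a deterministic fully polynomial time approximation scheme for the partition function, and an exact sampler with linear expected running time. Previous deterministic schemes for the ordered phase on the lattice required very low temperature. The same conclusions hold for the $q$-state Potts model when the couplings are uniformly subcritical (on cubes and tori, $d\ge2$), or uniformly supercritical (on two-dimensional tori).

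## 1 Introduction

A randomized algorithm that reads only logarithmically many random bits can be made deterministic by trying all of their values. A sampler for a model on $n$ nodes must read far more bits than this. However, it may be possible to find any one coordinate of its output from only a few of them.

Huber and Law [18] call a map that turns a draw from one distribution into a draw from another a *simulation reduction*. They reduce the ferromagnetic Ising model to matchings, and combine this with [1] to approximate its partition function deterministically on graphs of bounded degree. The exponent in their running time grows like the inverse of the external field. Below the critical temperature, the model is magnetized even without a field. The question considered here is whether this spontaneous order can do the work of the field. On cubes and tori the answer is yes.

The reduction used will be to independent draws. Let $\pi$ be a distribution on $\{0,1\}^E$. Let $U$ be a countable family of independent random variables, each taking three values with known probabilities. A *reduction of $\pi$ to independent draws* is a map $\phi$ with $\phi(U)\sim\pi$, together with a procedure that computes $[\phi(U)](e)$ for a given $e$. The procedure reads the draws one at a time, and reaches its $k$th read or halts in time polynomial in $k$ and the size of the instance. Write $R_e$ for the number of draws read. Call the reduction *local up to $K$* if
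$$\mathbb P(R_e>k)\le Ce^{-ck}\qquad\text{for all } e\in E \text{ and } k\le K, \tag{1.1}$$
where $C,c>0$ do not depend on the instance. The following observation is the basis of the derandomization method of Feng, Guo, Wang, Wang and Yin [9].

**Lemma 1.1.** *If $\pi$ has a reduction that is local up to $K$, then for $k\le K$ the probability $\pi(\omega(e)=1)$ can be found deterministically to within $Ce^{-ck}$, in time $3^k$ times a polynomial in $k$ and the size of the instance.*

*Proof.* Run the procedure on each of the at most $3^k$ sequences of answers to its first $k$ reads. Add the probabilities of the sequences on which it halts with output 1. The error is at most $\mathbb P(R_e>k)$. $\square$

Fix integers $d\ge2$ and $q\ge2$. The basic problem is the following.

**Name.** RC (Random cluster model on the lattice.)
**Instance.** The cube $\{1,\dots,L\}^d$ or the torus $(\mathbb Z/L\mathbb Z)^d$, viewed as a nearest neighbor graph $G=(V,E)$, with rational weights $p_e\in[0,1]$.
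**Distribution.** Call $e$ *open* in $\omega\in\{0,1\}^E$ if $\omega(e)=1$, and *closed* otherwise. Let $\kappa(\omega)$ be the number of components of the graph on $V$ formed by the open edges. Then
$$\pi(\omega)=q^{\kappa(\omega)}\Big[\prod_{e\text{ open}}p_e\Big]\Big[\prod_{e\text{ closed}}(1-p_e)\Big]\Big/Z_{\rm rc}.$$

The normalizing constant is the partition function of the Potts model:
$$Z_{\rm rc}=\sum_{\sigma\in\{1,\dots,q\}^V}\ \prod_{\{x,y\}\in E:\ \sigma_x\ne\sigma_y}(1-p_{\{x,y\}}).\tag{1.2}$$
The zero field Ising model gives $\sigma\in\{-1,1\}^V$ the weight $\exp(\sum_{e=\{x,y\}}J_e\sigma_x\sigma_y)$. It corresponds to $q=2$ and $p_e=1-e^{-2J_e}$, and its partition function is $Z_{\rm spins}=Z_{\rm rc}\exp(\sum_eJ_e)$.

Let $p_c=p_c(d,q)$ be the critical point of the random cluster model on $\mathbb Z^d$. For $q=2$ it equals $1-e^{-2\beta_c}$. Three subproblems of RC will be treated. In each, $p\in(0,1)$ is a fixed constant, which may be arbitrarily close to $p_c$.

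- ISINGLOW: $d\ge3$, $q=2$, and $p_e\ge p>p_c$ for all $e$.
- POTTSHIGH: $d\ge2$, $q\ge 2$, and $p_e\le p<p_c$ for all $e$.
- POTTSLOW2: $d=2$, $q\ge 2$, $G$ is a torus, and $p_e\ge p>p_c$ for all $e$.

A *fully polynomial time approximation scheme*, or FPTAS, is a deterministic algorithm that finds the partition function to within a factor $e^{\epsilon}$, in time polynomial in $\epsilon^{-1}$ and the size of the instance.

**Earlier work** Jerrum and Sinclair [19] gave a randomized approximation scheme for every Ising ferromagnet with unidirectional field. Deterministic schemes are known in fewer cases. These include nonzero field [18, 20], and zero field in the tree uniqueness regime, for which the latest result is [26]. On $\mathbb Z^d$ the Ising model has strong spatial mixing for all $\beta<\beta_c$ [6], so the method of [9] applies there. Thus the case $q=2$ of POTTSHIGH is not claimed as new.

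In the ordered phase on $\mathbb Z^d$, the known schemes use contour expansions. They require either that $\beta$ be sufficiently large [17] or that $q$ be sufficiently large [4].

For constant couplings, much is known about the ordered phase itself. Bodineau [3] proved that order persists in slabs. Duminil-Copin, Goswami and Raoufi [7] proved exponential mixing for the Ising random cluster measure, and [15] is a recent strengthening. Martinelli and Olivieri [21] showed that such mixing forces a monotone Markov chain to converge quickly. Their argument was adapted to random cluster models in [16, 12]. Ott [22] used blocks in space and time to derive analyticity from mixing; see [5] for the random cluster model.

Sections 2 and 3 build on these ideas. What Lemma 1.1 requires is an exponential tail for the *number* of draws read. An exponential tail for their distance from $e$, as in [16], gives only a quasipolynomial algorithm. Counting also requires mixing that is uniform over varying couplings and holds up to the faces of the cube. Section 4 gives a short proof of this directly from Bodineau's theorem.

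**Theorem 1.2.** *Fix $d$, $q$ and $p$. For each of ISINGLOW, POTTSHIGH and POTTSLOW2:*

1. *$\pi$ has a reduction to independent draws that is local up to $L^{d-1}$;*
2. *there is an FPTAS for $Z_{\rm rc}$;*
3. *an exact draw from $\pi$ can be generated in $O(\#V)$ expected steps, where generating one three-valued draw counts as one step.*

Section 2 describes a Markov chain and bounds how fast it forgets its starting state, under a mixing condition. Section 3 turns the chain into a local reduction, under a second condition. Section 4 verifies both conditions for the three problems, and ends with the proof of Theorem 1.2. Section 5 gives consequences for the Ising model.

## 2 Approximately sampling RC with a Markov chain

From here on, $C$ and $c$ are positive constants that depend only on $d,q,p$, and may change from line to line. Distances are measured in the $\ell^\infty$ metric. The ball $B_r(v)$ is the subgraph of $G$ induced by the nodes within distance $r$ of $v$.

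For a subgraph $F$, let $\pi^0_F$ and $\pi^1_F$ be the distributions obtained by resetting $p_e$ to 0 and to 1, respectively, on all edges outside $F$. The following standard facts [13] are used throughout.

- Given the states of any edges outside $F$, the law of $\pi$ on $F$ lies stochastically between $\pi^0_F$ and $\pi^1_F$.
- All of these distributions increase stochastically with the $p_e$.
- When $q=2$, the probability that $x$ and $y$ are joined by an open path is the Ising correlation $\langle\sigma_x\sigma_y\rangle$. An edge $e=\{x,y\}$ is open with probability $p_e(1+\langle\sigma_x\sigma_y\rangle)/2$.

**Condition M** (mixing). For every instance, every edge $e$ with endpoint $v$, and every $r\ge1$,
$$\pi^1_{B_r(v)}(e\text{ open})-\pi^0_{B_r(v)}(e\text{ open})\le Ce^{-cr}.$$

The left side is nonincreasing in $r$ and vanishes for $r\ge L$. So it is enough to check the condition for $2\le r\le L/4$.

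**The chain** For each edge $e$ and integer $t\le0$, let $U(e,t)\in\{0,1,*\}$ be an independent draw with
$$\mathbb P(U(e,t)=0)=1-p_e,\qquad \mathbb P(U(e,t)=1)=\frac{p_e}{p_e+q(1-p_e)}.$$
Sweep $t$ updates the edges one at a time, in lexicographic order. If $U(e,t)\ne*$, then $\omega(e)$ is set to $U(e,t)$. Otherwise $e$ is made open exactly when its endpoints are joined by an open path that avoids $e$.

Each update is monotone in $\omega$ and preserves $\pi$. Also $\mathbb P(U(e,t)\ne*)\ge1/q$, so almost surely there are arbitrarily early sweeps with no $*$. Such a sweep erases the past. Hence the draws determine a unique trajectory, called the *true chain*, whose state after each update has law $\pi$. Let $\phi(U)$ be its state after sweep 0.

The *upper chain on $F$* starts at a given time with every edge open, and performs only the updates of edges in $F$. The *lower chain on $F$* does the same starting with every edge closed. By monotonicity, the true chain always lies between them. Enlarging $F$ or starting earlier can only bring them closer together.

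Consider the probability that the upper and lower chains on $B_t(v)$ differ at an edge $e\ni v$ after $t$ sweeps. Let $\delta(t)$ be its supremum over all instances, $v$ and $e$. This is nonincreasing in $t$. The next proof follows [21].

**Lemma 2.1.** *Under Condition M, $\delta(t)\le C\exp(-c\sqrt t)$.*

*Proof.* Let $1\le r\le t$, and write $w(r)=C_0e^{-c_0r}$ for the bound in Condition M. The ball $B=B_r(v)$ has at most $m=d(2r+1)^d$ edges.

If one of the $t$ sweeps has no $*$ on $B$, then the upper chain on $B$ ends in the same state as a copy started from $\pi^1_B$. Likewise the lower chain ends in the same state as a copy started from $\pi^0_B$. Hence
$$\delta(t)\le w(r)+2(1-q^{-m})^t,$$
and so $\delta(t)\to0$.

Next run the upper and lower chains on $B_{2t}(v)$ for $2t$ sweeps. Let $A$ be the event that they differ somewhere on $B$ after $t$ sweeps. Then $\mathbb P(A)\le m\delta(t)$. Given the first $t$ sweeps, the chance of a final disagreement at $e$ is at most $\delta(t)$.

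To handle the complement of $A$, start two more chains $\omega^-\le\omega^+$ after the first $t$ sweeps. Both begin equal to the true chain on $B$, and both update only $B$. Outside $B$, the chain $\omega^+$ is open and $\omega^-$ is closed. If $A$ fails, the upper and lower chains stay between $\omega^-$ and $\omega^+$. The law of $\omega^+$ starts below $\pi^1_B$, and therefore stays below it. Similarly the law of $\omega^-$ stays above $\pi_B^0$. So these two chains differ at $e$ with probability at most $w(r)$, and
$$\delta(2t)\le d(2r+1)^d\,\delta(t)^2+w(r).\tag{2.1}$$

Put $r(x)=\lceil(2/c_0)\ln(1/x)\rceil$. Choose $a\in(0,1)$ so small that $d(2r(x)+1)^dx^2+C_0x^2\le x^{3/2}$ for $0<x\le a$. Then choose $t_0\ge r(a)$ with $\delta(t_0)\le a$. Since $r(a^{1.5^j})\le2^jt_0$, induction with (2.1) gives $\delta(2^jt_0)\le a^{1.5^j}$. The lemma follows because $1.5>\sqrt2$. $\square$

In particular, $\phi(U)$ can be found by coupling from the past [24]. Run the upper and lower chains on all of $G$ through the last $1,2,4,\dots$ sweeps until they agree. They fail to agree after $t$ sweeps with probability at most $\#E\,\delta(t)$. So the running time has second moment polynomial in $\#V$. Call this the *global procedure*.

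## 3 Reducing RC to independent draws

An update with $U(e,t)=*$ asks whether two nodes are connected anywhere in $G$. The first task is to answer this question from nearby edges.

**Deciding connectivity** Fix a scale $s$. A node $v$ is called *regular* in $\omega$ according to one of two definitions. For POTTSHIGH, it means that no open path joins $v$ to a node at distance $3s$. For the other two problems, it means that both of the following hold.

- (R1) Some open path joins $B_s(v)$ to a node at distance $4s$ from $v$.
- (R2) Any two nodes of $B_{2s}(v)$ that have open paths to distance $3s$ from $v$ are joined by an open path inside $B_{3s}(v)$.

In either case, regularity depends only on the edges of $B_{4s}(v)$.

**Condition R** (regularity). For every instance, node $v$ and $1\le s\le L/20$, the probability under $\pi$ that $v$ is not regular is at most $Ce^{-cs}$.

For $D\subseteq V$, let $\partial D$ be the set of nodes outside $D$ that have a neighbor in $D$. The next proof is Timár's argument [25].

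**Lemma 3.1.** *Let $D$ be connected and nonempty, with $2d\,\#D<L^{d-1}$, and let $W$ be a component of $G-D$. Then any two nodes of $W\cap\partial D$ are linked by a sequence in $W\cap\partial D$ whose consecutive terms are at distance 1.*

*Proof.* Both $W$ and its complement are connected, so the set $\Pi$ of edges between $W$ and $D$ is a minimal cut. Suppose $W\cap\partial D$ splits into two nonempty parts at distance greater than 1. Split $\Pi$ into $\Pi_1$ and $\Pi_2$ accordingly. No unit square contains an edge of each, so every unit square contains an even number of edges of $\Pi_1$.

In a cube, the unit squares generate the cycle space. In a torus they do so together with any one straight cycle in each direction. Each direction has $L^{d-1}>\#\Pi_1$ disjoint straight cycles, so these can be chosen to miss $\Pi_1$. In both cases $\Pi_1$ meets every cycle an even number of times. So it is a cut, contrary to the minimality of $\Pi$. $\square$

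**Lemma 3.2.** *Let $D$ be as in Lemma 3.1, and let $f$ be an edge with both endpoints in $D$. Suppose that every $v\in\partial D$ is regular and has $f\notin B_{4s}(v)$. If an open path avoiding $f$ joins the endpoints of $f$, then there is such a path that uses only edges meeting $D$ and edges of the balls $B_{4s}(v)$, $v\in\partial D$.*

*Proof.* Consider a maximal piece of the path outside $D$. It lies in one component $W$ of $G-D$, and its ends $a,b$ are in $W\cap\partial D$. If the piece lies in $B_{3s}(a)$ or in $B_{3s}(b)$, keep it. For POTTSHIGH this is the only possibility.

Otherwise, take the sequence $a=v_0,\dots,v_m=b$ from Lemma 3.1. Let $u_j\in B_s(v_j)$ be the first node of a path given by (R1) at $v_j$. Both $u_j$ and $u_{j+1}$ lie in $B_{2s}(v_j)$ and have open paths to distance $3s$ from $v_j$. By (R2) they are joined inside $B_{3s}(v_j)$. In the same way, $a$ is joined to $u_0$ inside $B_{3s}(a)$, and $b$ to $u_m$ inside $B_{3s}(b)$. None of these connections uses $f$, and together they replace the piece. $\square$

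**Blocks** Assume $L\ge20s$. Cut each coordinate range into intervals of at least $s$ and fewer than $2s$ points. This divides $V$ into *cells*. Assign each edge to one of its endpoints, and so to a cell. For $i\le0$, let *window* $i$ consist of sweeps $(i-1)s+1,\dots,is$.

A *block* is a pair $(Q,i)$ of a cell and a window. The distance between blocks is the $\ell^\infty$ distance between their indices, taken cyclically in space on the torus. Call $(Q,i)$ *good* if the following holds for every $v\in Q$, and *bad* otherwise.

> Start the upper and lower chains on $B_{5s}(v)$ at the beginning of window $i-1$. At every moment of window $i$, including its beginning and end, they agree on $B_{4s}(v)$, and $v$ is regular in their common configuration.

Whether a block is good is determined by the draws in blocks within distance 5. For a good block, those draws also determine the true chain on each $B_{4s}(v)$, $v\in Q$, throughout the window.

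Given an edge $e$, let $b_0$ be the block formed by its cell and window 0. Let $\mathcal B$ be the smallest set of blocks that contains $b_0$, and contains every bad block within distance 6 of one of its members.

**Lemma 3.3.** *Under Conditions M and R, there is a constant $s$ such that $\mathbb P(\#\mathcal B>m)\le e^{-m}$ for all integers $m\ge1$.*

*Proof.* Fix $v\in Q$. During window $i$, every edge of $B_{4s}(v)$ has been updated at least $s$ times by the two chains. The ball of radius $s$ around either of its endpoints lies in $B_{5s}(v)$. So the chains disagree somewhere on $B_{4s}(v)$ during the window with probability at most $Cs^{d+1}\delta(s)$.

During the window, the true chain passes through at most $Cs^{d+1}$ configurations on $B_{4s}(v)$, each distributed as under $\pi$. Summing over $v$, a block is bad with probability at most
$$\eta(s)=Cs^{2d+1}\big(\delta(s)+e^{-cs}\big).$$
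This tends to 0 by Lemma 2.1.

Suppose $\#\mathcal B>m$. Then there are $m$ bad blocks that, together with $b_0$, form a set connected by steps of length at most 6. There are at most $C_1^m$ such sets, where $C_1$ depends only on $d$. Among any $m$ blocks, at least $m/21^{d+1}$ are at pairwise distance greater than 10, and these are bad independently. Therefore
$$\mathbb P(\#\mathcal B>m)\le\big(C_1\,\eta(s)^{1/21^{d+1}}\big)^m,$$
and it suffices to take $s$ large. $\square$

Fix this $s$ from now on.

**Lemma 3.4.** *If*
$$2d\,(12s)^d\,\#\mathcal B<L^{d-1},\tag{3.1}$$
*then $[\phi(U)](e)$ can be computed from at most $C\,\#\mathcal B$ draws, in a number of steps polynomial in $\#\mathcal B$.*

*Proof.* Find $\mathcal B$ by searching outward from $b_0$. This reads the draws in blocks within distance 11 of $\mathcal B$. Every block within distance 6 of $\mathcal B$ that is not in $\mathcal B$ is good.

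Let $V_i$ be the union of the cells $Q$ with $(Q,i)\in\mathcal B$, and let $E_i$ be the set of edges assigned to these cells. The true chain on $E_i$ during window $i$ is computed in increasing order of $i$.

The values at the beginning of the window are known. Indeed, if $(Q,i)\in\mathcal B$, then $(Q,i-1)$ either belongs to $\mathcal B$ and has been treated already, or is good.

Now perform the updates of $E_i$ in order. Only an update of an edge $f$ with draw $*$ needs any work. Consider the subgraph induced by the nodes within distance $4s+1$ of $V_i$, and let $D$ be its component containing $f$. Then $\#D\le(12s)^d\,\#\mathcal B$. Every node of $D\cup\partial D$ is within distance $6s$ of $V_i$, so it lies in $V_i$ or in a good block of window $i$. This has two consequences.

- The current state of every edge meeting $D$ is known. Such an edge either belongs to $E_i$, or is assigned to a node of a good block.
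- Each $v\in\partial D$ is at distance more than $4s+1$ from $V_i$. So $f\notin B_{4s}(v)$, the node $v$ is regular, and the current configuration on $B_{4s}(v)$ is known.

By (3.1) and Lemma 3.2, these known edges decide the update of $f$. Since $e\in E_0$, the computation ends with $[\phi(U)](e)$. $\square$

## 4 Mixing and regularity away from the critical point

**The Potts problems** These follow by standard arguments from the sharpness theorem of Duminil-Copin, Raoufi and Tassion.

**Theorem 4.1** ([8]). *Let $p<p_c(d,q)$. In the random cluster model on $\{-r,\dots,r\}^d$ with constant weight $p$ and all boundary nodes identified, the origin has an open path to the boundary with probability at most $e^{-cr}$.*

**Lemma 4.2.** *POTTSHIGH and POTTSLOW2 satisfy Conditions M and R.*

*Proof.* Write $B=B_r(v)$. For POTTSHIGH, $\pi^1_B$ is dominated on $B$ by the measure in Theorem 4.1, which gives Condition R. For Condition M, draw from $\pi^1_B$ and reveal the set of nodes that have open paths to distance $r$ from $v$. This set contains $v$ with probability at most $e^{-cr}$. The subgraph $F$ induced by the other nodes has law $\pi^0_F$, which lies below $\pi^0_B$. If $v$ is in $F$ and $e$ is open, then $e\in F$. Hence $\pi^1_B(e\text{ open})\le e^{-cr}+\pi^0_B(e\text{ open})$.

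For POTTSLOW2, call a path in the dual lattice *blocking* if it crosses only closed edges. The point $p_c(2,q)$ is self-dual [2]. By planar duality and Theorem 4.1, a blocking path from a given face reaches distance $m\le L/4$ with probability at most $Ce^{-cm}$. This holds under $\pi$, and under $\pi^0_B$ if the face is at distance at least $m$ from the boundary of $B$.

If (R1) fails, a blocking circuit surrounds $B_s(v)$ inside $B_{4s}(v)$. If (R2) fails, no open circuit surrounds $B_{2s}(v)$ inside $B_{3s}(v)$, so a blocking path crosses that annulus. A union bound gives Condition R.

Similarly, under $\pi^0_B$ an open circuit surrounds $e$ with probability at least $1-Ce^{-cr}$. Given the outermost such circuit, the set $F$ of edges inside it has law $\pi^1_F$, which lies above $\pi^1_B$. This gives Condition M. $\square$

**Bridges in the ordered Ising model** Now consider ISINGLOW, and define $\beta>\beta_c$ by $p=1-e^{-2\beta}$. For a graph $H$, write $\langle\cdot\rangle_H$ for the zero field Ising model on $H$ with every coupling equal to $\beta$. Write $\sigma_A=\prod_{v\in A}\sigma_v$.

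The Griffiths inequalities [11] concern $\pm1$ spins with weight $\exp(\sum_AK_A\sigma_A)$, where all $K_A\ge0$. They state that
$$\langle\sigma_A\rangle\ge0,\qquad\langle\sigma_A\sigma_{A'}\rangle\ge\langle\sigma_A\rangle\langle\sigma_{A'}\rangle.\tag{4.1}$$
In particular, correlations increase with each $K_A$, and $\langle\sigma_a\sigma_b\rangle\ge\langle\sigma_a\sigma_z\rangle\langle\sigma_z\sigma_b\rangle$. The only other input is the following.

**Theorem 4.3** (Bodineau [3]). *Let $d\ge3$ and $\beta>\beta_c$. There are an integer $h$ and a constant $c>0$ such that, for every $N$ and every $x$ in $H=\{-h,\dots,h\}\times\{-N,\dots,N\}^{d-1}$, $\langle\sigma_0\sigma_x\rangle_H\ge c$.*

Put $\ell=2h+1$. A *plate* is a box $I\times Q$, in any orientation, where $I$ is an interval of $\ell$ points and $Q$ is a $(d-1)$-dimensional cube. By (4.1), $\langle\sigma_a\sigma_b\rangle_P\ge c$ for all nodes $a,b$ of any plate $P$. (If $Q$ has even side $m\ge4$, pass through a central node using two plates of side $m-1$. Bounded $m$ is trivial.)

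Let $X$ and $Y$ be disjoint sets of nodes. A *bridge* between them is a subgraph $H$ with two nodes $a\in X$ and $b\in Y$ of degree one, and no other node in $X\cup Y$. Its *strength* is $\langle\sigma_a\sigma_b\rangle_H$. The next two lemmas find strong bridges no matter how dense $X$ and $Y$ are.

**Lemma 4.4.** *If disjoint sets $X$ and $Y$ both meet a plate, then the plate contains a bridge between them of strength at least $c$.*

*Proof.* Let the plate be $I\times Q$. Choose a smallest subcube $Q'\subseteq Q$ such that $I\times Q'$ contains some $a_0\in X$ and some $b_0\in Y$. Let $m$ be its side. If $m\le3$, a shortest path from $X$ to $Y$ in $I\times Q'$ is a bridge of strength at least $(\tanh\beta)^{\ell+3d}$.

Otherwise, remove the outer layer of $Q'$ to get $Q''$. The plate $I\times Q''$ misses $X\cup Y$. Indeed, any of its nodes fits together with $a_0$, or with $b_0$, in a subplate of side $m-1$.

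A path of at most $d$ edges in $I\times Q'$ leads from $I\times Q''$ to $a_0$ while staying within distance 1 of $a_0$. It misses $Y$, again by the minimality of $m$. Stop it at its first node in $X$. Build a path to $Y$ in the same way. The two paths together with $I\times Q''$ form a bridge, whose strength is at least $c(\tanh\beta)^{2d}$ by (4.1). $\square$

Fix a node $v$, and let $\rho$ be a positive multiple of $\ell$ with $\rho+\ell\le L/4$. The nodes at distance in $(\rho,\rho+\ell]$ from $v$ form a *shell*. Call the shell *full* if no face of the cube is at distance strictly between $\rho$ and $\rho+\ell$ from $v$. Different shells are disjoint, and all but at most $2d$ are full. On the torus every shell is full.

**Lemma 4.5.** *If disjoint sets $X$ and $Y$ both meet a full shell, then the shell contains a bridge between them of strength at least $c$.*

*Proof.* The shell is the union of the boxes $\{u\in B_{\rho+\ell}(v):\pm(u_i-v_i)>\rho\}$. Each nonempty box has $\ell$ points in direction $i$, and between $\rho+\ell+1$ and $2(\rho+\ell)+1$ points in every other direction. So any node of the box shares a plate inside the box with a fixed central node. For each $i$ at least one of the two boxes is nonempty, and nonempty boxes with different $i$ intersect.

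It follows that the shell contains plates $P_1,\dots,P_m$ with $m\le6$, such that $P_1$ meets $X$, $P_m$ meets $Y$, and consecutive plates share a node $z_k\in P_k\cap P_{k+1}$.

If one plate meets both $X$ and $Y$, apply Lemma 4.4. Otherwise choose $i<j$ such that $P_i$ meets $X$, $P_j$ meets $Y$, and the plates between them meet neither set. Then $z_i,\dots,z_{j-1}\notin X\cup Y$. Lemma 4.4 gives a bridge between $X$ and $\{z_i\}$ in $P_i$, and one between $\{z_{j-1}\}$ and $Y$ in $P_j$. Their union with $P_{i+1},\dots,P_{j-1}$ is a bridge between $X$ and $Y$. By (4.1) its strength is at least $c^6$. $\square$

**Regularity for the ordered Ising model** This is the usual argument by successive layers, as in [23].

**Lemma 4.6.** *ISINGLOW satisfies Condition R.*

*Proof.* Let $H$ be any subgraph. Given the states of any edges outside $H$, two nodes $a,b$ of $H$ are joined inside $H$ with probability at least $\langle\sigma_a\sigma_b\rangle_H$.

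The ball $B_{4s}(v)$ contains $\lfloor s/\ell\rfloor$ disjoint parallel plates of side $4s+1$, each with a node in $B_s(v)$ and a node at distance $4s$ from $v$. So (R1) fails with probability at most $(1-c)^{\lfloor s/\ell\rfloor}$.

For (R2), fix $a,b\in B_{2s}(v)$. Go outward through the full shells between distances $2s$ and $3s$. On reaching the shell with inner radius $\rho$, reveal the edges of $B_\rho(v)$. If $a$ and $b$ are to violate (R2), their open components in $B_\rho(v)$ must be distinct, and each must contain a node with a neighbor in the shell. With conditional probability at least $c$, two such edges into the shell are open and their ends are joined inside the shell. (If the ends differ, use Lemma 4.5 with singletons.) There are at least $s/\ell-2d-2$ such shells. Summing over $a,b$ completes the proof. $\square$

**Mixing for the ordered Ising model** The idea is to apply the high temperature expansion to two copies of the model at once. A boundary can influence an edge only through two disjoint long components of the resulting subgraph. Bridges then couple these components in almost every shell.

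**Lemma 4.7.** *Let $\{x,y\}$ be an edge, let $2\le r\le L/4$, and let $T$ be an even set of nodes at distance $r$ from $x$. In the zero field Ising model on $B_r(x)$ with any finite couplings $J_e\ge\beta$,*
$$\langle\sigma_T\rangle\langle\sigma_x\sigma_y\rangle\ge(1-Ce^{-cr})\,\langle\sigma_T\sigma_x\sigma_y\rangle.$$

*Proof.* Take two independent copies $\sigma,\sigma'$, and put $\tau_v=\sigma_v\sigma'_v$. In the variables $(\sigma,\tau)$, the edge $e$ has weight
$$\exp(J_e\sigma_e+J_e\sigma_e\tau_e)=\cosh(J_e(1+\tau_e))+\sigma_e\sinh(J_e(1+\tau_e)).\tag{4.2}$$
Let $A=T\cup\{x,y\}$. Multiply the product of these weights by $\sigma_A$, expand, and sum over $\sigma$. What remains is a sum over edge sets $O$ whose nodes of odd degree are exactly $A$. This defines a probability distribution on pairs $(O,\tau)$, proportional to
$$\prod_{e\in O}\sinh(J_e(1+\tau_e))\prod_{e\notin O}\cosh(J_e(1+\tau_e)).$$
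Since $\sigma_A\tau_x\tau_y=\sigma_T\sigma'_x\sigma'_y$,
$$\mathbb E[\tau_x\tau_y]=\langle\sigma_T\rangle\langle\sigma_x\sigma_y\rangle/\langle\sigma_A\rangle.\tag{4.3}$$

Let $X$ and $Y$ be the node sets of the components of $x$ and $y$ in $O$. Since $\sinh0=0$, $\tau$ is constant on each. If $X=Y$, then $\tau_x\tau_y=1$.

So condition on $X$, $Y$ and the edges of $O$ inside them, with $X\ne Y$. Every component has an even number of nodes of odd degree, so both $X$ and $Y$ meet $T$. Both therefore meet every shell around $x$ that lies in $B_r(x)$. By Lemma 4.5 there are node-disjoint bridges $H_1,\dots,H_m$ between $X$ and $Y$, with strengths $\alpha_j\ge c$ and with $m\ge r/\ell-2d-2$.

Let $W$ be the set of remaining nodes of $B_r(x)$. Consider the system with spins $\tau_X$, $\tau_Y$ and $(\sigma_v,\tau_v)_{v\in W}$, in which $\tau_v$ means $\tau_X$ for $v\in X$ and $\tau_Y$ for $v\in Y$. Give each edge inside $W$ the weight (4.2). Give each other edge the weight
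$$\cosh(J_e(1+\tau_e))=\cosh^2(J_e)\,\big(1+\tanh^2(J_e)\,\tau_e\big).\tag{4.4}$$
This is proportional to $\exp(K_e\tau_e)$, where $K_e\ge0$ increases with $J_e$. So (4.1) applies to the system. Write $\langle\cdot\rangle^*$ for its expectation.

The unrevealed part of $O$ lies inside $W$, and its nodes of odd degree are $A\cap W$. Summing over it undoes the expansion (4.2) there. Hence the conditional expectation of $\tau_x\tau_y$ is
$$\frac{\langle\sigma_{A\cap W}\,\tau_X\tau_Y\rangle^*}{\langle\sigma_{A\cap W}\rangle^*}\ \ge\ \langle\tau_X\tau_Y\rangle^*,$$
where the inequality is (4.1).

The right side can only decrease if $J_e$ is lowered to $\beta$ on the bridges and to 0 elsewhere. After doing so, sum out the spins of $W$. Each bridge contributes a factor proportional to $1+\alpha_j^2\tau_X\tau_Y$. For a bridge that is a single edge this is (4.4). For any other bridge, let $a',b'$ be the neighbors of its ends, let $H'$ be the bridge without its ends, and put $\lambda=\tanh\beta$. Under the weights (4.2), $\tau$ is on $H'$ the product of two independent zero field Ising configurations. So the factor is proportional to the mean of $(1+\lambda^2\tau_X\tau_{a'})(1+\lambda^2\tau_Y\tau_{b'})$, which is
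$$1+\lambda^4\langle\sigma_{a'}\sigma_{b'}\rangle_{H'}^2\,\tau_X\tau_Y=1+\alpha_j^2\,\tau_X\tau_Y.$$
Therefore
$$\langle\tau_X\tau_Y\rangle^*\ge\frac{\prod_j(1+\alpha_j^2)-\prod_j(1-\alpha_j^2)}{\prod_j(1+\alpha_j^2)+\prod_j(1-\alpha_j^2)}\ge1-2(1-c^2)^m.$$
Averaging over the conditioning and using (4.3) proves the lemma. $\square$

**Lemma 4.8.** *ISINGLOW satisfies Condition M.*

*Proof.* Let $e=\{x,y\}$ and $B=B_r(x)$, with $2\le r\le L/4$. By continuity, assume that all weights in $B$ are less than 1. The distribution $\pi^0_B$ corresponds to the Ising model of Lemma 4.7. The distribution $\pi^1_B$ corresponds to the same model reweighted by factors $(1+\sigma_a\sigma_b)/2$, for certain nodes $a,b$ at distance $r$ from $x$.

The product of these factors has the form $\sum_Tc_T\sigma_T$, with $c_T\ge0$ and $T$ as in Lemma 4.7. The correlation of $x$ and $y$ in the reweighted model is thus
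$$\gamma=\sum_Tc_T\langle\sigma_T\sigma_x\sigma_y\rangle\Big/\sum_Tc_T\langle\sigma_T\rangle.$$
Lemma 4.7 gives $\langle\sigma_x\sigma_y\rangle\ge(1-Ce^{-cr})\gamma\ge\gamma-Ce^{-cr}$. The two probabilities that $e$ is open differ by $p_e(\gamma-\langle\sigma_x\sigma_y\rangle)/2$. $\square$

Both conditions now hold for all three problems.

*Proof of Theorem 1.2.* For part 1, use the map $\phi$ of Section 2. To find $[\phi(U)](e)$, search for $\mathcal B$ and apply Lemma 3.4. If (3.1) is violated during the search, switch to the global procedure. By Lemma 3.3, the switch has probability at most $C\exp(-cL^{d-1})$. Without it, $R_e\le C\,\#\mathcal B$. This gives (1.1) for $k\le L^{d-1}$. Instances with $L<20s$ have bounded size, and the global procedure alone suffices for them.

For part 2, let $Z^0$ and $Z^1$ be the values of $Z_{\rm rc}$ after one weight $p_e$ is reset to 0 and to 1. Then
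$$Z_{\rm rc}=\frac{p_eZ^1}{\pi(e\text{ open})}\quad(p_e>0),\qquad Z_{\rm rc}=\frac{(1-p_e)Z^0}{\pi(e\text{ closed})}\quad(p_e<1).$$
For ISINGLOW and POTTSLOW2, use the first identity to reset the weights to 1 one at a time. Every intermediate instance belongs to the same problem, every denominator is at least $p/q$, and the last partition function is $q$. For POTTSHIGH, use the second identity. Every denominator is then at least $1-p$, and the last partition function is $q^{\#V}$.

So it suffices to find $\#E$ edge probabilities, each to within $c\epsilon/\#E$. Lemma 1.1 does this with $k=O(\ln(\#E/\epsilon))$, provided that $k\le L^{d-1}$. If instead $k>L^{d-1}$, evaluate (1.2) exactly by multiplying transfer matrices with $q^{L^{d-1}}\le q^k$ rows. In either case the time is polynomial in $\epsilon^{-1}$ and the size of the instance.

For part 3, compute $[\phi(U)](e)$ for every $e$. Generate each draw when it is first needed, and store it in a list attached to its edge. By Lemmas 3.3 and 3.4, the expected work per edge outside the global procedure is bounded by a constant. The global procedure need be run at most once. It is needed with probability at most $C\,\#E\exp(-cL^{d-1})$, and its running time has polynomial second moment. By the Cauchy–Schwarz inequality its expected cost is $O(1)$. $\square$

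## 5 Consequences of the local reduction

A draw from RC can be turned into a draw from the other forms of the model in linear time. Giving each open component an independent uniform spin yields the Potts or Ising distribution [13]. For $q=2$, a uniform even subgraph of the open edges has the distribution of the high temperature expansion, the problem called HTEISNOMAG in [18]; see [14]. To generate one, choose a spanning forest of the open edges, toss a fair coin for every other open edge, and correct the parities from the leaves inward. So both distributions can be sampled exactly in linear expected time under the hypotheses of Theorem 1.2.

For counting, the theorem covers the one part of the Ising phase diagram, other than the critical point, that the reduction to matchings and the high temperature methods leave out.

**Corollary 5.1.** *Fix $d\ge3$, a coupling $\beta>0$, and a uniform field $B\ge0$, with $e^{-2\beta}$ and $e^{-2B}$ rational and $(\beta,B)\ne(\beta_c,0)$.*

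1. *There is an FPTAS for the Ising partition function on cubes and tori.*
2. *The limit of $L^{-d}\ln Z_{\rm spins}$ can be computed deterministically to within $\epsilon$ in time polynomial in $\epsilon^{-1}$.*
3. *If $\beta>\beta_c$ and $B=0$, there is an FPTAS for the partition function with plus boundary conditions on any finite $\Lambda\subset\mathbb Z^d$ such that $\Lambda$ and its complement are connected.*

*Proof.* Part 1 is Theorem 1.2 when $B=0$. When $B>0$, it is the scheme of [18, Section 5] for graphs of bounded degree with field bounded away from zero.

For part 2, tiling a large cube by cubes of side $L$ shows that $L^{-d}\ln Z_{\rm spins}$ is within $d\beta/L$ of its limit. Apply part 1 with $L$ of order $\epsilon^{-1}$.

For part 3, place $\Lambda$ in the interior of a cube of side $\#\Lambda+2$, and set $p_e=1$ on the edges that miss $\Lambda$. These edges connect all nodes of the cube outside $\Lambda$. By (1.2), $Z_{\rm rc}$ is then $2e^{-\beta m}$ times the required partition function, where $m$ is the number of edges that meet $\Lambda$. This is an instance of ISINGLOW. $\square$

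The results have limits. The exponent of the FPTAS depends on $p$ through Theorems 4.1 and 4.3, and no bound on it is given as $p$ approaches $p_c$. The critical point is not covered, and neither are nonzero fields that tend to zero with $L$. Finally, every graph is a minor of a three-dimensional cube of polynomial size. An FPTAS for such cubes with unrestricted weights $p_e\in[0,1]$ would therefore derandomize the zero field algorithm of [19] on all graphs. That problem is not resolved here.
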